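# Decentralized Control by Monotone Approximation of Q-Functions: A Performance Bound with an Asymptotically Optimal Factor

Claude

*Autonomous unpublished manuscript*

**Summary.** Cogill, Rotkowitz, Van Roy and Lall bounded the loss of a greedy policy by the error in its Q-function, and obtained decentralized policies from Q-functions that are sums of local terms. We extend their bound to decentralized policies obtained from Q-functions with no such structure. Consider a finite system with $k$ agents and discount factor $\alpha$, given by explicit tables. We compute in polynomial time a decentralized policy whose loss is at most $2c_k/(1-\alpha)$ times the maximum-norm distance from the optimal Q-function to the class of *all monotone combinations* of local terms. Here $c_k=\log_2k+O(\log\log k)$. A weighted version holds up to a prescribed tolerance. Unless P = NP, for large $k$ no polynomial-time algorithm can reduce $c_k$ by more than $O(\log\log k)$.

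## 1 Introduction

In a decentralized control problem, several agents share one cost, but each acts on its own partial view of the state. Finding an optimal policy is NP-hard even with a single stage [2]. It is therefore natural to ask which performance guarantees an efficient algorithm can provide.

Cogill, Rotkowitz, Van Roy and Lall [1] approximate the optimal Q-function by a sum of local terms, one for each agent. The approximation is found by linear programming, and its greedy policy is decentralized. Their main theorem bounds the loss of this policy by the error of the approximation that was found.

Sums are restrictive. For instance, they cannot accurately represent a task that succeeds only if two agents both take part. Any nondecreasing function of the local terms also has a decentralized greedy policy, an observation that underlies the QMIX method [7]. However, these functions form a nonconvex class, so the linear program of [1] cannot search over them.

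Here we show how to compete with the best member of this class without finding it. We first prove a bound that contains the main theorem of [1] as a special case, and that applies to decentralized policies built from an unstructured Q-function. It has one extra term, which can be minimized by linear programming. The resulting guarantee is within a factor $(1+o(1))\log_2k$ of the guarantee given by the best monotone approximation, where $k$ is the number of agents. We then show that this factor, including its leading constant, is optimal unless P = NP. Throughout, running times are measured in the size of the tables describing the system, and loss is measured against the centralized optimum.

The bound in [1] is a Q-function counterpart of a result in [3]. It was extended to continuous spaces and multistep lookahead in [4], where an arbitrary function of the state may also be added to the sum of local terms. Recent work on state weights and a posteriori loss bounds [5] concerns linear architectures, and the error analysis in [6] concerns additive ones. For monotone architectures, the analysis in [8] assumes that the projection onto the class is computed exactly, while [9] studies suboptimal stable points of training. Estimating monotone arrays with unknown orderings under random noise is studied in [10]. We know of no earlier polynomial-time bound on policy loss in terms of the best monotone approximation error.

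## 2 Dynamic Programming Background

The system has a finite state space $\mathcal X$, a finite action space $\mathcal U$, costs $g(x,u)$, transition probabilities $p(y|x,u)$, and a discount factor $0\le\alpha<1$. A policy is a map $\mu:\mathcal X\to\mathcal U$. We write $J^\mu$ for its expected total discounted cost and $J^*$ for the optimal cost. The optimal Q-function $Q^*$ is the fixed point of the operator

$$(FQ)(x,u)=g(x,u)+\alpha\sum_y p(y|x,u)\min_w Q(y,w),$$

and $J^*(x)=\min_uQ^*(x,u)$. Since $F$ is an order-preserving contraction, $Q\le FQ$ implies $Q\le Q^*$.

Let $Q_\mu(x)=Q(x,\mu(x))$ and $\|J\|_{1,\nu}=\sum_x\nu(x)|J(x)|$. For an initial distribution $\nu$, the discounted state distribution of $\mu$ is

$$\omega(x)=(1-\alpha)\sum_{t\ge0}\alpha^t\Pr(x_t=x).$$

If $P_\mu(x,y)=p(y|x,\mu(x))$, then $J^\mu-J^*=(Q^*_\mu-J^*)+\alpha P_\mu(J^\mu-J^*)$. Iterating gives the standard performance difference identity [11],

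$$\|J^\mu-J^*\|_{1,\nu}=\frac1{1-\alpha}\sum_x\omega(x)\big(Q^*_\mu(x)-J^*(x)\big).\tag{1}$$

Theorem 1 of [1] states that if $Q\le FQ$ and $\mu$ is greedy for $Q$, then

$$\|J^\mu-J^*\|_{1,\nu}\le\frac1{1-\alpha}\|Q^*_\mu-Q_\mu\|_{1,\omega}.\tag{2}$$

We will also measure an error $E:\mathcal X\times\mathcal U\to\mathbb R$ by its *span* over the actions,

$$\operatorname{sp}(E)(x)=\max_uE(x,u)-\min_uE(x,u)\le2\|E\|_\infty.$$

In statements about computation, all data are rational and all tables are given explicitly. In this model $Q^*$ can be computed in polynomial time by linear programming, so the difficulty lies in decentralization.

## 3 Computing Decentralized Policies

Let $\mathcal X=X_1\times\cdots\times X_m$ and $\mathcal U=U_1\times\cdots\times U_k$, with $|U_i|\ge2$. Agent $i$ observes a fixed subset of the state variables. We write $x^i\in\mathcal X_i$ for its observation in state $x$. A policy is *decentralized* if it has the form $\mu(x)=(\mu_1(x^1),\dots,\mu_k(x^k))$.

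Let $\mathcal M$ be the class of *monotone* functions

$$M(x,u)=f\big(x,\,Q_1(x^1,u_1),\dots,Q_k(x^k,u_k)\big),$$

where the $Q_i$ are arbitrary and $f$ is nondecreasing in each of its last $k$ arguments. The dependence of $f$ on $x$ is unrestricted. This class contains the *additive* functions $\sum_iQ_i$ of [1] and their extension in [4].

Given such an $M$, minimizing each $Q_i$ separately gives a decentralized policy that is greedy for $M$. By (1), its loss is at most $2\|Q^*-M\|_\infty/(1-\alpha)$, as in [12]. This is the guarantee with which we will compete. It depends on the local terms only through the way they order the actions, so we relax these orderings.

A *preference* $q$ consists of numbers $q_i(z,a,b)\in[0,1]$, for $z\in\mathcal X_i$ and $a,b\in U_i$, such that

$$q_i(z,a,b)+q_i(z,b,a)=1.$$

In particular $q_i(z,a,a)=1/2$. Keeping one coordinate for each unordered pair of distinct actions identifies the set of preferences with the cube $[0,1]^d$, where $d=\sum_i|\mathcal X_i|\binom{|U_i|}2$.

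For fixed $i$ and $z$, say that $a$ *beats* $b$ if $q_i(z,a,b)\ge1/2$. A *rounding* of $q$ is a decentralized policy in which each $\mu_i(z)$ beats the largest possible number of actions.

Next we measure how well a preference agrees with a function $Q$. For joint actions $u,v$ and a set $S$ of agents, let $v[S\leftarrow u]$ equal $u$ on $S$ and $v$ elsewhere. The *defect* of $q$ for $Q$ is

$$D_q(x)=\max_{u,v\in\mathcal U}\ \min_\lambda\ \sum_S\lambda(S)\Big(Q\big(x,v[S\leftarrow u]\big)-Q(x,v)\Big).\tag{3}$$

The minimum is over probability distributions $\lambda$ on sets of agents that satisfy

$$\sum_{S\ni i}\lambda(S)=q_i(x^i,u_i,v_i),\qquad i=1,\dots,k.\tag{4}$$

Thus each agent switches from $v_i$ to $u_i$ with the probability given by its preference, and the switches are coupled as favorably as possible. Independent switches satisfy (4), so the minimum exists. Taking $u=v$ shows that $D_q\ge0$.

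Finally, let

$$c_k=\sum_{t=0}^\infty\min\{1,\;k(t+1)2^{-t}\}\ \le\ \log_2k+\log_2\log_2(4k)+4.\tag{5}$$

To verify the inequality, put $L=\log_2(4k)\ge2$ and $R=\lceil\log_2(kL)\rceil+1$. The terms with $t<R$ sum to at most $R$. The others sum to at most $k(R+2)2^{1-R}\le(L+\log_2L+1)/L\le2$.

**Theorem 1.** *Suppose $Q\le FQ$. Let $q$ be any preference and $\mu$ any rounding of $q$. Then, for every initial distribution $\nu$,*

$$\|J^\mu-J^*\|_{1,\nu}\le\frac1{1-\alpha}\Big(\|Q^*_\mu-Q_\mu\|_{1,\omega}+c_k\|D_q\|_{1,\omega}\Big),$$

*where $\omega$ is the discounted state distribution of $\mu$.*

**Proof.** Fix $i$ and $z$, and let $a=\mu_i(z)$. We first show that for every action $b$ there is an action $c$ such that $a$ beats $c$ and $c$ beats $b$. Let $W$ be the set of actions beaten by $a$, and suppose no member of $W$ beats $b$. Then $b$ beats every member of $W$. Also $b\notin W$, because $b$ beats itself. Hence $b$ beats more actions than $a$ does, a contradiction.

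Now fix a state $x$, and let $v^0$ minimize $Q(x,\cdot)$. For each agent choose actions

$$a_i(0)=v_i^0,\qquad a_i(1),\qquad a_i(2)=\mu_i(x^i),$$

such that, at the observation $x^i$, the action $a_i(2)$ beats $a_i(1)$ and $a_i(1)$ beats $a_i(0)$.

We construct a random path from $v^0$ to $\mu(x)$. Agent $i$ has a counter $s_i^t\in\{0,1,2\}$, initially zero. At step $t$, set

$$v_i^t=a_i(s_i^t),\qquad u_i^t=a_i\big(\min\{s_i^t+1,2\}\big).$$

Draw $S^t$ from a minimizing distribution in (3) for the pair $(u^t,v^t)$. Increase the counter of each agent in $S^t$ by one, unless it already equals 2. Then $v^{t+1}=v^t[S^t\leftarrow u^t]$, and so

$$\mathbb E\big[Q(x,v^{t+1})-Q(x,v^t)\,\big|\,S^0,\dots,S^{t-1}\big]\le D_q(x).\tag{6}$$

Given the past, each agent belongs to $S^t$ with probability at least $1/2$. The number of the sets $S^0,\dots,S^{t-1}$ containing $i$ therefore stochastically dominates a binomial variable with parameters $t$ and $1/2$. Hence $\Pr(s_i^t<2)\le(t+1)2^{-t}$.

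Let $\tau$ be the first step at which all counters equal 2. A union bound gives

$$\mathbb E\tau=\sum_{t\ge0}\Pr(\tau>t)\le c_k.$$

We have $v^\tau=\mu(x)$, the increments in (6) are bounded, and the event $\{\tau>t\}$ is determined by $S^0,\dots,S^{t-1}$. Summing the increments up to time $\tau$ and taking expectations gives

$$Q_\mu(x)-\min_uQ(x,u)\le D_q(x)\,\mathbb E\tau\le c_kD_q(x).$$

Since $Q\le Q^*$, we have $\min_uQ(x,u)\le J^*(x)$. Therefore

$$Q^*_\mu(x)-J^*(x)\le Q^*_\mu(x)-Q_\mu(x)+c_kD_q(x),$$

and the result follows from (1). ■

The first step of the proof is Landau's theorem on kings in tournaments [13], which has also been used to bound the cost of voting rules [14]. The random path appears only in the analysis. The policy itself is deterministic and needs no communication.

The next lemma relates the defect to monotone approximation.

**Lemma 1.** *For every $M\in\mathcal M$ there is a preference $q^M$ whose defect for any function $Q$ satisfies $D_{q^M}(x)\le\operatorname{sp}(Q-M)(x)$ at every state.*

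**Proof.** Let $Q_i$ be the local terms of $M$. For each $i$ and $z$, list the actions in nondecreasing order of $Q_i(z,\cdot)$, breaking ties arbitrarily. Set $q_i^M(z,a,b)=1$ whenever $a$ precedes $b$.

Suppose $\lambda$ satisfies (4) and $\lambda(S)>0$. For every $i\in S$, either $u_i=v_i$ or $u_i$ precedes $v_i$. Hence $M(x,v[S\leftarrow u])\le M(x,v)$. The corresponding difference in $Q$ is therefore at most $\operatorname{sp}(Q-M)(x)$. ■

If $Q$ is itself monotone, then $D_{q^Q}=0$, and the rounding of $q^Q$ takes the first action in each list. Theorem 1 then reduces to (2). This covers all additive $Q$. It also recovers (2) in full generality, since every $Q$ is monotone for a single agent that observes the whole state.

## 4 The Linear Programming Approach

The constraints (4) are jointly linear in $\lambda$ and $q$. We can therefore minimize the largest defect directly.

**Algorithm 1.**

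1. *Take any $Q$ with $Q\le FQ$, for example $Q^*$ or a feasible point of the linear program in [1].*
2. *Solve the following linear program over a scalar $\delta$, a preference $q$, and probability distributions $\lambda_{xuv}$:*

$$\begin{aligned}&\textit{minimize: }&&\delta\\&\textit{subject to: }&&\textstyle\sum_S\lambda_{xuv}(S)\,Q(x,v[S\leftarrow u])\le Q(x,v)+\delta&&\textit{for all }x,u,v\\&&&\textstyle\sum_{S\ni i}\lambda_{xuv}(S)=q_i(x^i,u_i,v_i)&&\textit{for all }x,u,v,i.\end{aligned}$$

3. *Return a rounding $\mu$ of $q$.*

**Theorem 2.** *Algorithm 1 runs in polynomial time. For every $\nu$, its decentralized policy satisfies*

$$\|J^\mu-J^*\|_{1,\nu}\le\frac1{1-\alpha}\Big(\|Q^*_\mu-Q_\mu\|_{1,\omega}+2c_k\inf_{M\in\mathcal M}\|Q-M\|_\infty\Big).$$

*In particular, the choice $Q=Q^*$ gives*

$$\|J^\mu-J^*\|_\infty\le\frac{2c_k}{1-\alpha}\inf_{M\in\mathcal M}\|Q^*-M\|_\infty.\tag{7}$$

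**Proof.** Since $2^k\le|\mathcal U|$, the distributions $\lambda_{xuv}$ have at most $|\mathcal X||\mathcal U|^3$ entries in total. The program therefore has polynomial size. Its optimal value is $\min_q\max_xD_q(x)$, which by Lemma 1 is at most $2\|Q-M\|_\infty$ for every $M\in\mathcal M$. Theorem 1 gives the first bound. For (7), set $Q=Q^*$ and let $\nu$ range over point masses. ■

No guarantee of an additive method needs to be given up. Policies can be evaluated in polynomial time, so for a given $\nu$ we may run both methods and keep the better policy.

The bound (7) charges equally for errors at all states. To weight the errors by how often states are visited, we must deal with the fact that the weights depend on the policy being computed. We use online gradient descent [15], in the manner of the no-regret reduction of Ross and Bagnell [16]. This requires bounded subgradients of the defect.

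**Lemma 2.** *Suppose $\operatorname{sp}(Q)(x)\le B$. For each $q\in[0,1]^d$ we can compute in polynomial time a vector $G(x,q)$ such that $\|G(x,q)\|_2\le B\sqrt k$ and*

$$D_{q'}(x)\ge D_q(x)+G(x,q)^T(q'-q)\qquad\textit{for all }q'\in[0,1]^d.$$

*The bit length of $G(x,q)$ is polynomially bounded independently of $q$.*

**Proof.** Let $(u,v)$ attain the maximum in (3), and put $\Delta(S)=Q(x,v[S\leftarrow u])-Q(x,v)$. Any two values of $\Delta$ differ by at most $B$. By linear programming duality,

$$D_q(x)=\max\Big\{y_0+\sum_iy_i\,q_i(x^i,u_i,v_i)\ :\ y_0+\sum_{i\in S}y_i\le\Delta(S)\text{ for all }S\Big\}.$$

The feasible region does not depend on $q$, and its constraints have full column rank. Take an optimal vertex, which has polynomially bounded bit length. Modify it for $i=1,\dots,k$ in turn.

- If $y_i>B$, add $y_i-B$ to $y_0$ and replace $y_i$ by $B$. Constraints with $i\in S$ are unchanged. For $i\notin S$, the new left side is at most $\Delta(S\cup\{i\})-B\le\Delta(S)$.
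- If $y_i<-B$, replace $y_i$ by $-B$. Constraints with $i\notin S$ are unchanged. For $i\in S$, the new left side is at most $\Delta(S\setminus\{i\})-B\le\Delta(S)$.

Neither change lowers the objective, because preferences lie in $[0,1]$. We obtain an optimal solution with $|y_i|\le B$ for all $i\ge1$.

By weak duality, the affine function $q'\mapsto y_0+\sum_iy_i\,q'_i(x^i,u_i,v_i)$ is at most $D_{q'}(x)$, with equality at $q$. Its gradient $G(x,q)$ has at most $k$ nonzero entries, each of magnitude at most $B$. ■

**Algorithm 2.**

1. *Set $Q=Q^*$. Choose a tolerance $\eta>0$ and a positive $B\ge\max_x\operatorname{sp}(Q^*)(x)$. Let $\beta=\eta/(kB^2)$, $N=\lceil dkB^2/(4\eta^2)\rceil$ and $q^1=(\frac12,\dots,\frac12)$.*
2. *For $n=1,\dots,N$, let $\mu^n$ be a rounding of $q^n$, and let $\omega^n$ be its discounted state distribution from $\nu$. Put $G^n=\sum_x\omega^n(x)G(x,q^n)$, and let $q^{n+1}$ be the Euclidean projection of $q^n-\beta G^n$ onto $[0,1]^d$.*
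3. *Return the policy $\mu$ among $\mu^1,\dots,\mu^N$ that minimizes $\nu^TJ^\mu$.*

Let $\bar\mu$ be the randomized policy that draws $n$ uniformly before the system starts and follows $\mu^n$ thereafter. Its discounted state distribution is $\bar\omega=\frac1N\sum_n\omega^n$.

**Theorem 3.** *Algorithm 2 runs in time polynomial in the input size and $B/\eta$, and*

$$\|J^\mu-J^*\|_{1,\nu}\le\|J^{\bar\mu}-J^*\|_{1,\nu}\le\frac{c_k}{1-\alpha}\Big(\inf_{M\in\mathcal M}\|\operatorname{sp}(Q^*-M)\|_{1,\bar\omega}+\eta\Big).\tag{8}$$

**Proof.** Put $\Phi_n(q)=\|D_q\|_{1,\omega^n}$. By Lemma 2, $G^n$ is a subgradient of $\Phi_n$ at $q^n$ with norm at most $B\sqrt k$. Since projection is nonexpansive, every preference $q$ satisfies

$$\|q^{n+1}-q\|_2^2\le\|q^n-q\|_2^2-2\beta\big(\Phi_n(q^n)-\Phi_n(q)\big)+\beta^2kB^2.$$

Summing over $n$ and using $\|q^1-q\|_2^2\le d/4$ gives

$$\frac1N\sum_n\Phi_n(q^n)\le\|D_q\|_{1,\bar\omega}+\frac d{8\beta N}+\frac{\beta kB^2}2\le\|D_q\|_{1,\bar\omega}+\eta.$$

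By Theorem 1, the loss of $\mu^n$ is at most $c_k\Phi_n(q^n)/(1-\alpha)$. The loss of $\bar\mu$ is the average of these losses, and the loss of $\mu$ is their minimum. Taking $q=q^M$ and applying Lemma 1 proves (8).

Each $\omega^n$ and each $G(x,q^n)$ has bit length polynomial in the input size. Hence the bit length of $q^n$ is polynomial in the input size and $n$, which gives the running time. ■

As in (2), the bound for $\bar\mu$ weights the error by that policy's own state distribution. However, the error is now that of the best monotone function, and no Bellman inequality is imposed on this function. For comparison, if $M\le Q^*$ then $\operatorname{sp}(Q^*-M)(x)\le\sum_u|Q^*(x,u)-M(x,u)|$. The right side is the per-state error in the objective minimized in [1].

## 5 Optimality of the Bound

Say that a collection of binary words *covers* a word $y$ if, at every position, some word in the collection agrees with $y$. Our lower bounds use costs that count how many words from a given family are needed to cover the joint action.

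A small example shows that the factor in Theorem 1 is needed. Take one state and $k=2^n-1$ agents with binary actions, indexed by the nonzero vectors $z\in\mathbb F_2^n$. For $a\in\mathbb F_2^n$, let $w^a$ be the word with entries $a^Tz$. Let $g(u)$ be the least number of these words that cover $u$.

Take $Q=Q^*$ and $q\equiv1/2$, so that every policy is a rounding. For uniformly random $a$, the set $S=\{z:w^a_z=u_z\}$ satisfies (4), and $g(v[S\leftarrow u])\le g(v)+1$. Thus $D_q\le1$. On the other hand, $\min g=1$, while $g(1,\dots,1)\ge n$ because fewer than $n$ linear forms have a common nonzero root. So the factor must be at least $\log_2(k+1)-1$.

The next theorem shows that essentially the same obstruction applies to every efficient algorithm.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Fix a sufficiently large $k$ and a rational $\alpha\in[0,1)$, and let*

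$$\gamma_k=\log_2k-4\log_2\log_2k-C.$$

*Given a system with $k$ agents and binary actions, and an initial distribution $\nu$, it is NP-hard to distinguish between these cases:*

*(a) Some $M\in\mathcal M$ satisfies $\|Q^*-M\|_\infty\le1/2$.*

*(b) Every decentralized policy satisfies $\|J^\mu-J^*\|_{1,\nu}\ge\gamma_k/(1-\alpha)$.*

*Consequently, unless P = NP, no polynomial-time algorithm can guarantee (7) with $c_k$ replaced by a number below $\gamma_k$. The same holds for (8), with any probability weights, when $\eta$ is a sufficiently small constant.*

We use the following standard consequence of the PCP theorem [17] and the parallel repetition theorem [18].

**Label Cover Theorem.** *There is an absolute constant $\kappa$ such that, for every $\sigma\in(0,1/2]$, the following problem is NP-hard for some alphabet $\Sigma$ with $|\Sigma|\le\sigma^{-\kappa}$. The input is a bipartite graph $(V,E)$ with a nonempty relation $R_e\subseteq\Sigma^2$ on each edge. One must distinguish the case where some labeling $V\to\Sigma$ satisfies every edge from the case where each labeling satisfies at most a fraction $\sigma$ of the edges.*

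We also need a code in which all small covers of a word meet one short list.

**Lemma 3.** *Let $\Gamma$ be a nonempty finite set, $r\ge1$ an integer, and $\ell=\lfloor8r2^r\ln|\Gamma|\rfloor+1$. There is a map $w:\Gamma\to\{0,1\}^\ell$ with the following property. For every $y\in\{0,1\}^\ell$, some set $L(y)\subseteq\Gamma$ of size at most $r2^{r+1}$ meets every $T\subseteq\Gamma$ such that $|T|\le r$ and $w(T)$ covers $y$.*

**Proof.** Put $t=2^r$, and choose all bits of $w$ independently and uniformly. Fix disjoint nonempty sets $T_1,\dots,T_{2t}$, each of size at most $r$. Call a position a *conflict* if all words of one set have a 0 there and all words of another have a 1.

At a given position, one of the first $t$ sets has only zeros with probability at least $1-(1-2^{-r})^t>1/2$. Independently, one of the last $t$ sets has only ones with probability greater than $1/2$. So the probability that no position is a conflict is at most $e^{-\ell/4}$.

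There are at most $|\Gamma|^{2rt}<e^{\ell/4}$ choices of the sets. Hence there is a map $w$ for which every choice has a conflict.

Sets with a conflict cannot all cover the same word. Given $y$, take a maximal disjoint family of sets $T$ with $|T|\le r$ whose words cover $y$. It has fewer than $2t$ members, and by maximality its union is a suitable $L(y)$. ■

**Proof of Theorem 4.** For an integer $r\ge3$, put

$$\Lambda=r2^{r+1},\qquad\sigma=\frac1{r(r+1)^2\Lambda^2}.$$

Take $\Sigma$ from the Label Cover Theorem, and apply Lemma 3 with $\Gamma=\Sigma^r$. Then $\ln|\Gamma|=O(r^2)$, so $(r+1)\ell\le C_0r^42^r$ for an absolute constant $C_0\ge1$. Choose

$$r=\lfloor\log_2k-4\log_2\log_2k-\log_2C_0\rfloor,\qquad C=\log_2C_0+2.$$

For large $k$ we have $r\ge3$, $(r+1)\ell\le k$ and $r-1\ge\gamma_k$. The map $w$ depends only on $k$.

*The system.* Given a Label Cover instance, introduce state variables $x_1,\dots,x_{r+1}\in V^r$. Index the entries of $x_j$ by the indices $j'\ne j$. Call a state *valid* if, for all $j<j'$, the pair

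$$e_{jj'}=\big(x_j(j'),\,x_{j'}(j)\big)$$

is an edge, with its left endpoint first. Let $\nu$ be uniform on valid states. Under $\nu$, the edges $e_{jj'}$ are independent and uniform.

Set $p(y|x,u)=\nu(y)$. Then $Q^*-g$ is constant, and $\omega=\nu$ for every policy.

Form $r+1$ groups of $\ell$ agents, where the agents in group $j$ observe only $x_j$. Any remaining agents have no effect on the system, and we omit them from the notation.

An *answer* is a tuple $a=(a_1,\dots,a_{r+1})\in\Gamma^{r+1}$, with entries indexed like those of the state. Its word is the joint action $(w(a_1),\dots,w(a_{r+1}))$. It is *accepted* at a valid state if

$$\big(a_j(j'),\,a_{j'}(j)\big)\in R_{e_{jj'}}\qquad\text{for all }j<j'.$$

Let $\rho(x,u)$ be the least number of accepted answers whose words cover $u$, or infinity if there is no such cover. Set $g(x,u)=\min\{\rho(x,u),r+1\}$ at valid states and $g=0$ elsewhere.

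The relations are nonempty and involve disjoint entries of the answer, so accepted answers exist. Thus $\min_ug(x,u)=1$ at valid states. For fixed $k$, all tables can be constructed in polynomial time.

*The satisfiable case.* Suppose a labeling $\phi$ satisfies every edge. Let $\pi$ be the decentralized policy in which group $j$ plays $w(\phi(x_j))$, where $\phi$ is applied entrywise. At every valid state, $\pi(x)$ is the word of an accepted answer. Define

$$M(x,u)=\min\big\{g(x,v):\ v_i\ne\pi_i(x^i)\text{ whenever }u_i\ne\pi_i(x^i)\big\}.$$

This is a nondecreasing function of the local terms $\mathbf 1\{u_i\ne\pi_i(x^i)\}$, so $M\in\mathcal M$. Taking $v=u$ shows that $M\le g$.

Since actions are binary, every $v$ allowed in the minimum satisfies $u_i\in\{v_i,\pi_i(x^i)\}$ for all $i$. At a valid state, adding $\pi(x)$ to a cover of $v$ therefore gives a cover of $u$. Hence $g\le M+1$, which also holds trivially at invalid states. Adding a constant to $M$ gives (a).

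*The unsatisfiable case.* Suppose each labeling satisfies at most a fraction $\sigma$ of the edges, and let $\mu$ be decentralized. Write $y_j(x_j)$ for the word played by group $j$. List the elements of $L(y_j(x_j))$ in a fixed order, padding the list to length $\Lambda$ with a fixed element of $\Gamma$.

Consider a valid state with $\rho(x,\mu(x))\le r$, and take at most $r$ accepted answers whose words cover $\mu(x)$. For each $j$, the words of their $j$th components cover $y_j(x_j)$. By Lemma 3, one of these components lies in the list of group $j$.

There are $r+1$ groups and at most $r$ answers. So a single accepted answer has components in the lists of two groups $j<j'$. Consequently, for some list positions $h,h'\le\Lambda$, entry $h$ of the list of group $j$ and entry $h'$ of the list of group $j'$ assign satisfying labels to $e_{jj'}$.

Fix $j,j',h,h'$, and condition on all edges other than $e_{jj'}$. Then $x_j$ depends only on the left endpoint of $e_{jj'}$, and $x_{j'}$ only on its right endpoint. The two list entries therefore define a labeling of the graph. This labeling satisfies the uniform edge $e_{jj'}$ with probability at most $\sigma$. A union bound gives

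$$\Pr_{x\sim\nu}\big(\rho(x,\mu(x))\le r\big)\le(r+1)^2\Lambda^2\sigma=\frac1r.$$

At all other valid states, $Q^*_\mu(x)-J^*(x)=r$. By (1), the loss is at least $(r-1)/(1-\alpha)$, which proves (b).

*The consequence.* Suppose an algorithm guarantees (7) with a factor $c<\gamma_k$. In case (a) it returns a policy with loss at most $c/(1-\alpha)$. Evaluating its policy then distinguishes (a) from (b). For (8), the loss in case (a) is at most $c(1+\eta)/(1-\alpha)$, and the same argument applies once $c(1+\eta)<\gamma_k$. ■

The combination of a multi-prover system with a random covering construction is adapted from the hardness proofs for set cover in [19] and [20].

One cannot replace $\mathcal M$ in (7) by the class of all functions that have a decentralized greedy policy. To see this, let two agents observe the endpoints of a fresh uniform edge in each period, choose labels, and pay 1 if the edge is violated. For a satisfiable instance, $Q^*$ belongs to this larger class. Any finite factor would then force zero loss and decide Label Cover.

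## 6 Example

We now give a system on which the algorithm of [1] performs poorly for every choice of weights, while Theorem 3 guarantees a small loss.

Two robots choose whether to respond to an alarm ($u_i=1$) or not ($u_i=0$). The state is $(x_1,x_2,x_3)$, where $x_1,x_2\in\{0,1\}$ and the mode $x_3$ is one of `alarm 0`, `alarm 1`, `clear` and `failed`. Robot $i$ observes $(x_i,x_3)$.

In mode `alarm` $b$ the cost is $\epsilon(u_1+u_2)$. The next state is $(b,b,\texttt{clear})$ if both robots respond, and $(b,b,\texttt{failed})$ otherwise. All non-alarm states are absorbing. Their cost is 1 if the mode is `failed` and $x_1=x_2$, and 0 otherwise.

Let $H=\alpha/(1-\alpha)$, assume $0<2\epsilon<H$, and let $\nu$ be uniform on the alarm states. At these states

$$Q^*(x,u)=\epsilon(u_1+u_2)+H(1-u_1u_2).$$

Elsewhere $Q^*$ does not depend on $u$. Under every policy, the alarm states have total weight $1-\alpha$ in the discounted state distribution.

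Dropping the term $\epsilon(u_1+u_2)$ gives a monotone function, with local terms $-u_i$. Its span error is $2\epsilon$ at alarm states and zero elsewhere. Since $c_2=5.5$, Algorithm 2 with $\eta=(1-\alpha)\epsilon$ has loss at most $16.5\,\epsilon$.

In contrast, the error $E$ of any additive approximation satisfies

$$E(x,00)+E(x,11)-E(x,01)-E(x,10)=-H$$

at alarm states. Its span there is at least $H/2$, even if a function of the state is added as in [4].

The algorithm of [1] does incur a loss of this order. It maximizes $\sum_x\psi(x)\sum_u\widehat Q(x,u)$, for given positive weights $\psi$, over additive $\widehat Q\le F\widehat Q$. Let $\widehat Q$ be any maximizer. The function $\widehat J=\min_u\widehat Q$ is additive and at most $J^*$, so

$$\widehat J(0,0,\texttt{failed})+\widehat J(1,1,\texttt{failed})=\widehat J(0,1,\texttt{failed})+\widehat J(1,0,\texttt{failed})\le0.$$

Hence $\theta=\alpha\widehat J(b,b,\texttt{failed})\le0$ for some $b$. In mode `alarm` $b$, feasibility requires

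$$\widehat Q(x,00)\le\theta,\qquad\widehat Q(x,01)\le\theta+\epsilon,\qquad\widehat Q(x,10)\le\theta+\epsilon.$$

By additivity, $\sum_u\widehat Q(x,u)=2\widehat Q(x,01)+2\widehat Q(x,10)\le4(\theta+\epsilon)$.

Now replace $\widehat Q$ by 0 in mode `clear` and by $\theta+\epsilon(u_1+u_2)$ in mode `alarm` $b$. The result is additive, because both robots see the mode. It is feasible, because $\theta\le0$, no value in mode `clear` has decreased, and no transition enters an alarm state. It attains the bound $4(\theta+\epsilon)$ throughout mode `alarm` $b$, so the original maximizer must attain it too.

It follows that $\widehat Q(x,01)=\widehat Q(x,10)=\theta+\epsilon$ and $\widehat Q(x,11)\ge\theta+2\epsilon$ in this mode. The unique greedy action is $00$, so the loss is at least $H/2-\epsilon$. The ratio of this loss to our guarantee is unbounded as $\epsilon\to0$, for every fixed $\alpha\in(0,1)$.

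## 7 Conclusions

We extended the performance bound of [1] to decentralized policies obtained by rounding pairwise preferences. For explicitly given finite systems, this yields polynomial-time guarantees in terms of the best monotone approximation of $Q^*$. Unless P = NP, the best factor attainable in such a guarantee is $\log_2k\pm O(\log\log k)$. Our linear program is larger than that of [1], and our algorithms enumerate joint actions, so the results do not address succinctly described systems.
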